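\documentclass[a4paper,12pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newcommand*{\cF}{\mathcal F}
\newcommand*{\cA}{\mathcal A}
\newcommand*{\cL}{\mathcal L}
\newcommand*{\N}{\mathbb N}
\newcommand*{\Z}{\mathbb Z}
\newcommand*{\R}{\mathbb R}
\newcommand*{\eps}{\varepsilon}
\DeclareMathOperator*{\essinf}{ess\,inf}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{propo}[theo]{Proposition}
\newtheorem{corollary}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theo]{Remark}

\title{A universal decay rate for execution costs in order books with stationary liquidity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast the minimal expected cost $V_N$ of executing an order within $N$ periods tends to zero in a block-shaped order book with stationary ergodic depth and resilience. We assume integrable price impact and a weak, non-degenerate form of the usual convexity condition, but no mixing or Markov property. Then $\sum_NV_N^2<\infty$ for almost every initial state, so $V_N=o(N^{-1/2})$. Conversely, every nonincreasing square summable rate $\eps_N$ with $N\eps_N$ nondecreasing occurs.

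We also relate the rate to the mean response $G$ of the price to a trade. A convex $G$ that decays to zero guarantees the classical bound $O(1/N)$ if and only if it is summable. If $G(t)=O(t^{-\delta})$ with $0<\delta<1$, an explicit adaptive rule achieves $O(N^{-(1+\delta)/2})$ in probability. This exponent is attained in a book where the best static schedule has costs of order $N^{-\delta}$. For pure purchase programs the summability theorem extends to power-law impact and to nonincreasing, pathwise summable random decay kernels.
\end{abstract}

\section*{Introduction}

A large order becomes cheaper when it is spread over time, because the order book can refill between trades. With constant liquidity the gain is well understood: the transient cost of executing a fixed order over $N$ periods is of order $1/N$ (see \cite{AC,OW}). In real markets both the depth of the book and its speed of recovery are random, and there may be long spells in which the book hardly recovers. An investor with a deadline cannot always wait for such a spell to end. It is then no longer clear how much additional time is worth.

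We study this question in the model of Ackermann, Kruse and Urusov \cite{AKU}. A trade of size $\xi_t$ moves the price by $\gamma_t\xi_t$, and before the next trade the accumulated displacement is multiplied by $\beta_{t+1}$. The price impact $\gamma$ and the resilience $\beta$ are observable random processes. A risk-neutral investor has to buy one unit at the dates $0,\ldots,N$. Her minimal expected cost, given the information at date $0$, is denoted by $V_N$.

In \cite{AKU} the problem is solved for each horizon by a backward recursion, and the authors ask what remains of the costs when the horizon is very long. They compute the limit in several examples, and in a time-homogeneous setting where $\beta_{t+1}$ and $\gamma_{t+1}/\gamma_t$ are independent of the past. That setting excludes mean reversion of the depth and persistence of the resilience. We treat arbitrary stationary ergodic liquidity. Our standing assumption is that $\gamma$ is integrable and that the structural condition of \cite{AKU} holds in a weak form (condition (S) below).

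\medskip
The main result, Theorem~\ref{thm:main}, states that
\begin{equation}\label{eq:intro}
\sum_{N=0}^\infty V_N^2<\infty\quad\text{a.s.},\qquad\text{and hence}\qquad V_N=o(N^{-1/2})\quad\text{a.s.}
\end{equation}
One might not expect any rate in this generality, since the ergodic theorem has none \cite{Kr78}. Moreover, \eqref{eq:intro} cannot be improved. Among nonincreasing rates $\eps_N$ with $N\eps_N$ nondecreasing, exactly the square summable ones are attained by some stationary order book.

To locate a given market between $1/N$ and $N^{-1/2}$ we use its \emph{mean response} $G(t)=E[\gamma_0\beta_1\cdots\beta_t]$, the average price displacement $t$ periods after a unit trade. Every convex kernel that decays to zero is the mean response of a stationary order book. This includes the slowly decaying power laws reported in \cite{BGPW}. We obtain the following picture.
\begin{enumerate}[(a)]
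\item If $G$ is summable, then $V_N=O(1/N)$. If the depth $1/\gamma$ is also integrable, $NV_N$ converges to an explicit constant. In contrast, every non-summable convex kernel that decays to zero belongs to a book with $\limsup NV_N=\infty$ (Theorem~\ref{thm:classical}).
\item If $G(t)=O(t^{-\delta})$ with $\delta\in(0,1)$, then $V_N=O(N^{-(1+\delta)/2})$ in probability. This is the geometric mean of $1/N$ and of the rate $N^{-\delta}$ predicted by the deterministic model with a kernel of order $t^{-\delta}$. It is achieved by an explicit rule that never sells (Theorems~\ref{thm:rule} and~\ref{thm:power}).
\item The exponent in (b) is attained. In the example, the best static schedule has costs of order $N^{-\delta}$, so that monitoring liquidity gains a power of the horizon. The optimal strategy of the risk-neutral investor works off the order exponentially fast, like that of a risk-averse investor in \cite{AC} (Theorem~\ref{thm:power}).
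\end{enumerate}
These statements concern costs conditional on the initial state. The average over initial states can be dominated by starts inside a long illiquid spell (Remark~\ref{rem:average}).

The law \eqref{eq:intro} does not depend on the linear-quadratic structure. Theorem~\ref{thm:general} treats pure purchase programs with costs of degree $p>1$ and stationary random decay kernels that are nonincreasing and pathwise summable. Under one moment condition, and with no convexity assumption, the minimal costs belong to $\ell^{p/(p-1)}$. This is again sharp.

\medskip
The plan of the paper is as follows. Section~\ref{sec:model} sets up the model and Section~\ref{sec:main} contains the general bounds. Section~\ref{sec:cycles} analyzes a class of books that supplies all our sharpness examples. Sections~\ref{sec:classical} and~\ref{sec:power} deal with summable and power-law mean responses, and Section~\ref{sec:general} with general kernels and nonlinear impact. Appendix~\ref{app:proof} proves \eqref{eq:intro}, and Appendix~\ref{app:ergodic} collects two lemmas from ergodic theory.

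\subsection*{Extended literature discussion}

Three strands of the literature on execution are related to our results. The first concerns order books with time-varying liquidity. Bank and Fruth \cite{BF} solve the deterministic purchase problem and characterize when its infinite-horizon cost is zero. Stochastic depth is treated in \cite{FSU} for trading in one direction, and in \cite{AKU,AKUc,AKUm} for trading in both directions. These papers characterize the solution for a fixed horizon. Among them, the long-time results of \cite{AKU} are the closest to ours.

The second strand studies asymptotic regimes. Kallsen and Muhle-Karbe \cite{KMK} show that a highly resilient order book behaves like an Almgren--Chriss model, and \cite{FJS} treats fast mean-reverting instantaneous impact. The limit in (a) is a result of this averaging type, for liquidity that fluctuates on the same time scale as the book recovers. Our main concern is what happens when averaging fails. To our knowledge, neither \eqref{eq:intro} nor the dependence of $V_N$ on the mean response has been obtained before.

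The third strand takes a deterministic decay kernel as the primitive object \cite{ASS,BGPW,GSS}. A deterministic schedule cannot distinguish, in expectation, between such a propagator model and a random order book with the same mean response. By (b), an adaptive investor can.

Several of our tools are borrowed. The recursion in Appendix~\ref{app:proof} is a discrete version of the equation for liquidation under stochastic instantaneous impact \cite{AJK,Sch}, and integrating such an equation against an invariant measure is a standard device. Lemma~\ref{lem:kac} is a variant of Kac's recurrence argument \cite{Kac}. Lemma~\ref{lem:kernel} rests on the representation of convex kernels as mixtures of triangular ones, familiar from P\'olya's criterion. A link between liquidation and branching processes was found by Schied \cite{Sch}. Our equation~\eqref{eq:renewal} is the equation for the survival probability of a critical Bellman--Harris process. Its asymptotics for heavy-tailed lifetimes go back to Vatutin (see \cite{Vat,Sag} and the references there). We prove the estimates for \eqref{eq:renewal} that we need, but do not claim them as new.

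\section{A trade execution problem with stationary depth and resilience}\label{sec:model}

\paragraph{Mathematical formulation}
Fix a filtered probability space $(\Omega,\cF,(\cF_t)_{t\in\Z},P)$ and an invertible, measure preserving, ergodic transformation $\theta$ with $\cF_{t+1}=\theta^{-1}\cF_t$. We write $E_t=E[\,\cdot\,|\cF_t]$, so that $E_t[h\circ\theta^t]=E_0[h]\circ\theta^t$. Let $\beta_0\ge0$ and $\gamma_0>0$ be $\cF_0$-measurable, and put
\[
\beta_t=\beta_0\circ\theta^t,\qquad \gamma_t=\gamma_0\circ\theta^t,\qquad
\eta_t=\frac{\gamma_t}{\gamma_{t-1}},\qquad
\alpha_t=1-E_t\Big[\frac{\beta_{t+1}^2}{\eta_{t+1}}\Big].
\]
We call these data a \emph{stationary order book} if
\begin{description}
\item[(S)] $E[\gamma_0]<\infty$, \ $\alpha_0\ge0$ a.s., \ and \ $P(\alpha_0>0)>0$.
\end{description}
For $s\le t$ let $K(t,s)=\gamma_s\beta_{s+1}\cdots\beta_t$, and define
\begin{equation}\label{eq:GS}
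G(t)=E[K(t,0)],\qquad \bar G_N=\frac1N\sum_{t=0}^{N-1}G(t),\qquad S_t=\sum_{s=-\infty}^tK(t,s).
\end{equation}

Let $\cL_N$ be the space of adapted $\xi=(\xi_0,\ldots,\xi_N)$ with $E[\gamma_t\xi_t^2]<\infty$ for all $t$. It contains all bounded adapted sequences. For $\xi\in\cL_N$ set
\begin{equation}\label{eq:DJ}
D_t=\sum_{s=0}^tK(t,s)\xi_s,\qquad D_{t-}=D_t-\gamma_t\xi_t,\qquad
J(\xi)=E_0\Big[\sum_{t=0}^N\Big(D_{t-}+\frac{\gamma_t}2\xi_t\Big)\xi_t\Big].
\end{equation}
The set of execution strategies is $\cA_N=\{\xi\in\cL_N:\sum_t\xi_t=1\}$, and the minimal cost is
\[
V_N=\essinf_{\xi\in\cA_N}J(\xi).
\]
We write $V_N^+$ for the essential infimum over nonnegative strategies, and $V_N^{\rm st}$ for that over \emph{static} strategies, whose trades are all $\cF_0$-measurable. Clearly $V_N\le V_N^+\le\gamma_0/2$, and both sequences are nonincreasing in $N$.

The notation $x_N\asymp y_N$ means that $x_N=O(y_N)$ and $y_N=O(x_N)$, while $x_N\sim y_N$ means that $x_N/y_N\to1$. In almost sure statements the implied constants may depend on $\omega$.

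\paragraph{Financial interpretation}
The book has depth $1/\gamma_t$. The variables $D_{t-}$ and $D_t$ are the displacements of the price just before and just after the trade at date $t$. As in \cite{AKU}, we omit the unaffected martingale price. Buying or selling $x$ units costs $x^2V_N$, so a unit purchase is no restriction. The variable $S_t=\beta_tS_{t-1}+\gamma_t$ is the displacement caused by buying one unit in every period up to $t$. It is an observable measure of how congested the book is. For a deterministic schedule we have
\[
E[J(\xi)]=\frac12\sum_{s,t=0}^NG(|t-s|)\xi_s\xi_t,
\]
which is the cost in the propagator model with kernel $G$.

\begin{remark}[Convexity]
The cost of the trade at date $t$ equals $(D_t^2-D_{t-}^2)/(2\gamma_t)$, and $E_t[D_{(t+1)-}^2/\gamma_{t+1}]=(1-\alpha_t)D_t^2/\gamma_t$. By induction all these terms are integrable, and
\begin{equation}\label{eq:energy}
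J(\xi)=\frac12E_0\Big[\sum_{t<N}\alpha_t\frac{D_t^2}{\gamma_t}+\frac{D_N^2}{\gamma_N}\Big],\qquad\xi\in\cL_N.
\end{equation}
Since $D$ is linear in $\xi$, the functional $J$ is nonnegative and convex, and
\begin{equation}\label{eq:triangle}
J(\xi'+\xi'')\le\Big(\sqrt{J(\xi')}+\sqrt{J(\xi'')}\Big)^2\le2J(\xi')+2J(\xi'').
\end{equation}
We also note that for nonnegative $\xi$ the trade at date $t$ costs at most $\xi_tD_t$.
\end{remark}

\begin{remark}[Realized and mean response]\label{rem:S}
We have
\begin{equation}\label{eq:Ksq}
K(t,s)^2=\gamma_s\gamma_t\prod_{i=s+1}^t\frac{\beta_i^2}{\eta_i}.
\end{equation}
The Cauchy--Schwarz inequality and (S) therefore give $G(t)\le G(0)<\infty$. Next, $E[\beta_0^2/\eta_0]<1$, so $E[\log(\beta_0^2/\eta_0)]\in[-\infty,0)$ by Jensen's inequality. By the ergodic theorem the product in \eqref{eq:Ksq} decays exponentially as $s\to-\infty$, while $\gamma_s=o(|s|)$. Hence $S_t<\infty$ a.s. Thus the realized response is always summable, although $E[S_0]=\sum_tG(t)$ may be infinite.
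\end{remark}

\section{Characterization of the attainable rates}\label{sec:main}

We call a sequence $(\eps_N)_{N\ge1}$ of positive numbers a \emph{regular rate} if $\eps_N$ is nonincreasing and $N\eps_N$ is nondecreasing.

\begin{theo}\label{thm:main}
(i) In every stationary order book we have $\sum_{N}(V_N^+)^2<\infty$ a.s. In particular, $\sqrt N\,V_N\to0$ a.s.

\smallskip
(ii) Let $(\eps_N)$ be a regular rate. A stationary order book with $V_N\asymp\eps_N$ a.s.\ exists if and only if $\sum_N\eps_N^2<\infty$. In that case, for any $b\in[0,1)$, it can be chosen with $\gamma\equiv1$ and $\{b,1\}$-valued $\beta$.
\end{theo}

Part (i) is proved in Appendix~\ref{app:proof} and part (ii) in Section~\ref{sec:cycles}.

The strategies behind part (i) depend on the law of the liquidity. We now describe a simpler rule. Fix $M>0$ with $P(S_0\le M)>0$, and let
\[
\sigma=\min\{j\ge1:S_{-j}\le M\}.
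\]
This random variable is $\cF_0$-measurable and a.s.\ finite. For $N\ge1$, $\eps\in(0,1]$ and $n\in\{0,\ldots,N-1\}$ define $\xi^{(n)}\in\cA_{2N}$ as follows.
\begin{itemize}
\item At each date $t<n$ with $S_t\le M$, buy the fraction $\eps$ of the remaining order.
\item Divide what is left equally among the dates $n,\ldots,n+N-1$.
\end{itemize}
Finally, let $\xi^{N,\eps}=\frac1N\sum_{n=0}^{N-1}\xi^{(n)}$.

\begin{theo}\label{thm:rule}
In every stationary order book,
\begin{equation}\label{eq:rule}
E\big[2^{-\sigma}J(\xi^{N,\eps})\big]\le2M\eps+\frac{2\bar G_N}{\eps N}.
\end{equation}
Consequently, for all $N\ge G(0)/M$,
\begin{equation}\label{eq:geomean}
E\big[2^{-\sigma}V_{2N}^+\big]\le4\sqrt{M\bar G_N/N}.
\end{equation}
\end{theo}

\paragraph{Discussion}
With $\eps=N^{-1/2}$ the rule needs no information on the law apart from the threshold $M$, and its costs are $O(N^{-1/2})$ in probability. The exponent $1/2$ comes from a balance of two terms. Buying in about $1/\eps$ pieces at favorable dates has costs of order $\eps$. Favorable dates have a finite mean recurrence time, so the risk of meeting too few of them is at most of order $1/(\eps N)$. A decaying mean response makes this failure cheaper and allows a smaller~$\eps$.

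\begin{proof}[Proof of Theorem~\ref{thm:rule}]
Let $A_n$ be the number of dates $t\in\{0,\ldots,n-1\}$ with $S_t\le M$. Write $\xi^{(n)}=\xi'+\xi''$, where $\xi'$ consists of the trades before $n$. Each of these trades is at most $\eps$, so $D_t\le\eps S_t\le M\eps$ whenever one of them takes place. Their sum is at most $1$, and hence $J(\xi')\le M\eps$.

The volume of $\xi''$ is $(1-\eps)^{A_n}$. Put $h=N^{-2}\sum_{0\le s\le t<N}K(t,s)$, so that $E[h]\le\bar G_N$. By \eqref{eq:triangle},
\begin{equation}\label{eq:rule_n}
J(\xi^{(n)})\le2M\eps+2E_0\big[(1-\eps)^{2A_n}\,h\circ\theta^n\big].
\end{equation}
Lemma~\ref{lem:kac} with $B=\{S_0\le M\}$ gives
\[
\sum_{n\ge0}E\big[2^{-\sigma}(1-\eps)^{2A_n}\,h\circ\theta^n\big]\le E[h]\sum_{i\ge0}(1-\eps)^{2i}\le\frac{\bar G_N}\eps.
\]
Averaging \eqref{eq:rule_n} over $n$ and using the convexity of $J$, we obtain \eqref{eq:rule}. For \eqref{eq:geomean} take $\eps=\sqrt{\bar G_N/(MN)}$, which is at most $1$ because $\bar G_N\le G(0)$.
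\end{proof}

\section{Order books with independent cycles}\label{sec:cycles}

Fix $b\in[0,1)$, a probability distribution $(\pi_j)_{j\ge1}$ and integers $m_j\ge1$ with $\sum_jjm_j\pi_j<\infty$. Time is divided into consecutive \emph{cycles}, whose types are independent with law $\pi$. A cycle of type $j$ consists of $m_j$ \emph{blocks} of $j$ dates each. The type of the current cycle and the position within it form an irreducible positive recurrent Markov chain. We take its two-sided stationary version, with its natural filtration and its shift, which is ergodic.

The first date of a block is called a \emph{reset}. We put $\gamma\equiv1$, $\beta_t=b$ if $t$ is a reset, and $\beta_t=1$ otherwise. Then $\beta_{t+1}$ is $\cF_t$-measurable, $\alpha_t=1-\beta_{t+1}^2$, and (S) holds.

Let $T\ge1$ be the first date of the next cycle, and let $R_n$ be the number of resets in $\{1,\ldots,n\}$. Both $T$ and $R_T$ are $\cF_0$-measurable. Set
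\[
\lambda=\frac{1-b}{1+b},\qquad z_N=E[\,2V_N\mid\text{a cycle starts at date }0\,].
\]

\begin{lemma}\label{lem:cycle}
The sequence $(z_N)$ is $(0,1]$-valued and nonincreasing, and
\begin{equation}\label{eq:cycle}
\frac1{2V_N}=\begin{cases}\lambda R_T+1/z_{N-T}&\text{if }T\le N,\\ \lambda R_N+1&\text{if }T>N.\end{cases}
\end{equation}
If $b=0$, then $V_N^+=V_N$.
\end{lemma}

\begin{proof}
Let $H_t=1-\sum_{s=0}^t\xi_s+D_t$. Then $H_0=1$ and $H_{t+1}=H_t-(1-\beta_{t+1})D_t$. The investor chooses $D_0,\ldots,D_{N-1}$ freely, and the constraint reads $D_N=H_N$. By \eqref{eq:energy},
\[
2J(\xi)=E_0\Big[\sum_{t<N}(1-\beta_{t+1}^2)D_t^2+H_N^2\Big].
\]
For $z>0$ and $x\in\R$ we have
\[
\min_{d\in\R}\big\{(1-b^2)d^2+z(x-(1-b)d)^2\big\}=\frac{x^2}{\lambda+1/z}.
\]
By backward induction, the minimal contribution of the dates $t,\ldots,N$ to $2J$ is $Z_tH_t^2$, where $Z_N=1$ and
\[
\frac1{Z_t}=\lambda1_{\{t+1\text{ is a reset}\}}+\frac1{E_t[Z_{t+1}]}.
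\]
No information arrives inside a cycle, and $E_{T-1}[Z_T]=z_{N-T}$ on $\{T\le N\}$. This proves \eqref{eq:cycle} and $z_N\in(0,1]$. Monotonicity of $z_N$ is inherited from $V_N$.

For $b=0$ the minimum is attained by the following nonnegative strategy. On the last date $t<N$ of each block, buy so that the remaining order is multiplied by $1/(1+E_t[Z_{t+1}])$. Buy the rest at date $N$.
\end{proof}

Suppose now that $m_j\equiv1$. Let $\tau$ have law $\pi$, and put $\mu=E[\tau]$ and $\bar F(n)=P(\tau>n)$. Define $w_n=z_n/(1+\lambda z_n)$ for $n\ge0$ and $w_n=1$ for $n<0$. The sequence $(w_n)$ is nonincreasing, and \eqref{eq:cycle} becomes
\begin{equation}\label{eq:renewal}
2V_N=w_{N-T},\qquad z_N=E[w_{N-\tau}].
\end{equation}

\begin{lemma}\label{lem:bounds}
Let $m_j\equiv1$. For all integers $N\ge0$ and $1\le L\le N/2$,
\begin{align}
\lambda z_Nw_N&\ge(1-w_N)\bar F(N),\label{eq:low}\\
\lambda w_N^2&\le\frac{\mu w_L}L+\bar F(N-2L).\label{eq:up}
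\end{align}
If $\bar F(N)=O(\eps_N^2)$ for a regular rate $(\eps_N)$, then $w_N=O(\eps_N)$.
\end{lemma}

\begin{proof}
For $n\ge0$, \eqref{eq:renewal} gives
\begin{equation}\label{eq:diff}
\lambda z_nw_n=z_n-w_n=E[w_{n-\tau}-w_n].
\end{equation}
The integrand is nonnegative and equals $1-w_n$ on $\{\tau>n\}$. This yields \eqref{eq:low}.

Now sum \eqref{eq:diff} over $n=N-L,\ldots,N-1$. The left-hand side is at least $L\lambda w_N^2$. On $\{\tau\le N-2L\}$ the sum of the integrands equals $\sum_{i=1}^\tau(w_{N-L-i}-w_{N-i})\le\tau w_L$. On the complement it is at most $L$. This yields \eqref{eq:up}.

Finally, let $\bar F(N)\le C\eps_N^2$. Regularity gives $1/L\le\eps_L/\eps_1$ and $\eps_L\le3\eps_{3L}$. By \eqref{eq:up} with $N=3L$, the ratios $r_i=w_{3^i}/\eps_{3^i}$ satisfy $\lambda r_{i+1}^2\le9(\mu r_i/\eps_1+C)$, so they are bounded. For $3^i\le N<3^{i+1}$ we have $w_N\le3r_i\eps_N$.
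\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Necessity follows from part (i). Conversely, let $\sum_N\eps_N^2<\infty$. Take $m_j\equiv1$, $\bar F(0)=1$ and $\bar F(n)=\eps_n^2/\eps_1^2$ for $n\ge1$. Then $\mu<\infty$. Since $1-w_N\ge\lambda/2$ and $z_N\le2w_N$, \eqref{eq:low} gives $w_N^2\ge\bar F(N)/4$. Lemma~\ref{lem:bounds} also gives $w_N=O(\eps_N)$. As $\eps_N\le\eps_{N-T}\le\eps_NN/(N-T)$ for $N>T$, we conclude that $2V_N=w_{N-T}\asymp\eps_N$.
\end{proof}

\begin{remark}
Slow decay also occurs when $\beta>0$ and $\alpha>0$ a.s., as required in \cite{AKU}. Take $b>0$, $m_j\equiv1$ and all $\pi_j>0$, and pass to the filtration generated by $\beta$ alone. A reset is then possible at every date, so $\alpha_0>0$ a.s. The deterministic lower bound $2V_N\ge w_N\ge\frac12\sqrt{\bar F(N)}$ remains valid, because the investor now has fewer strategies.
\end{remark}

We call $G\colon\N_0\to[0,1]$ a \emph{convex kernel} if it is convex, $G(0)=1$ and $G(t)\to0$. For such a kernel put
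\begin{equation}\label{eq:nu}
\mu=\frac1{1-G(1)},\qquad\nu_j=\mu\big(G(j-1)-2G(j)+G(j+1)\big),\quad j\ge1.
\end{equation}
Summing once and then twice gives
\begin{equation}\label{eq:nusum}
\sum_{j>n}\nu_j=\mu\big(G(n)-G(n+1)\big),\qquad\sum_j(j-t)^+\nu_j=\mu G(t).
\end{equation}
In particular, $\nu$ is a probability distribution with mean $\mu$.

\begin{lemma}\label{lem:kernel}
Let $G$ be a convex kernel and let $m_j\ge1$ be arbitrary integers. Put $\pi_j=\bar m\nu_j/m_j$, where $\bar m$ is the normalizing constant. Then $\sum_jm_j\pi_j=\bar m$, and the corresponding book with $b=0$ has mean response $G$.
\end{lemma}

\begin{proof}
The first claim is immediate, and the mean cycle length is $\bar m\mu<\infty$. Date $0$ lies in a block of length $j$ with probability $jm_j\pi_j/(\bar m\mu)=j\nu_j/\mu$, and its position in that block is uniform. Hence $E[K(t,0)]=P(R_t=0)=\sum_j(j-t)^+\nu_j/\mu=G(t)$.
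\end{proof}

\section{The classical rate}\label{sec:classical}

If $E[1/\gamma_0]<\infty$, we define
\begin{equation}\label{eq:Lambda}
a_t=1-E_t\Big[\frac{\beta_{t+1}}{\eta_{t+1}}\Big],\qquad
\Lambda=E\Big[\frac{a_0^2}{\alpha_0\gamma_0}\Big]\in[0,\infty].
\end{equation}
Here $0/0=0$, $x/0=\pm\infty$ according to the sign of $x\ne0$, and $1/\infty=0$. Since $E[\beta_1^2/\gamma_1]\le E[1/\gamma_0]$, the variables $\beta_1/\gamma_1$ and $a_0/\gamma_0$ are integrable.

\begin{theo}\label{thm:classical}
(i) In a stationary order book with $E[1/\gamma_0]<\infty$ we have $\Lambda>0$ and $\liminf_NNV_N\ge1/(2\Lambda)$ a.s.

\smallskip
(ii) In a stationary order book with $\sum_tG(t)<\infty$ we have $V_N^+=O(1/N)$ a.s. If also $E[1/\gamma_0]<\infty$, then $NV_N\to1/(2\Lambda)$ a.s.\ and in $L^1$.

\smallskip
(iii) Every convex kernel with $\sum_tG(t)=\infty$ is the mean response of a stationary order book with $\gamma\equiv1$ and $\{0,1\}$-valued $\beta$ in which $\limsup_NNV_N=\infty$ a.s.
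\end{theo}

\paragraph{Discussion}
For constant $\gamma$ and $\beta\in(0,1)$ we recover the familiar value $\Lambda=\frac1\gamma\frac{1-\beta}{1+\beta}$. In general, $\Lambda$ involves only one-step forecasts of the liquidity. Whether it describes the costs depends on the long-range behavior of the book. Among convex kernels, summability is the exact condition that guarantees this for all books with integrable depth.

The proof is given in Subsection~\ref{subsec:proof}. We first apply the theorem to the process $Y$ of \cite{AKU}. By Theorem~2.1 of that paper, under the assumptions of the next corollary, $\gamma_nY_n^N$ is the minimal cost of trading one unit at the dates $n,\ldots,N$. The minimum is taken over strategies with a finite moment of some order larger than $2$.

\begin{corollary}\label{cor:AKU}
Consider a stationary order book with $\beta_0>0$ and $\alpha_0>0$ a.s.\ in which $\beta_0$, $\gamma_0$, $1/\gamma_0$ and $1/\alpha_0$ have all moments. Then $N\gamma_0Y_0^N\to1/(2\Lambda)$ a.s.\ and in $L^1$. For fixed $N$ we have $|n|\gamma_nY_n^N\to1/(2\Lambda)$ in $L^1$ as $n\to-\infty$.
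\end{corollary}

\begin{proof}
For $t\ge1$ let $C_t=\{\alpha_i\ge t^{-1/2}\text{ for }0\le i<t\}$. By \eqref{eq:Ksq}, the Cauchy--Schwarz inequality and successive conditioning,
\[
G(t)\le G(0)(1-t^{-1/2})^{t/2}+\sqrt{G(0)E[\gamma_t1_{\Omega\setminus C_t}]}.
\]
Moreover, $P(\Omega\setminus C_t)\le tP(1/\alpha_0>\sqrt t)$ decays faster than any power. Hence $G$ is summable. The strategy class of \cite{AKU} is contained in $\cA_N$ and contains all bounded strategies. The upper bounds in the proof of Theorem~\ref{thm:classical}(ii) use only bounded strategies, so its conclusion holds for $\gamma_0Y_0^N$. The last claim follows by stationarity.
\end{proof}

Thus the moment conditions of \cite{AKU} exclude all slower rates. This is why we work under (S).

\subsection{Proof of Theorem~\ref{thm:classical}}\label{subsec:proof}

\begin{proof}[Proof of (i)]
We may assume $\Lambda<\infty$. Let $\xi\in\cA_N$. In $\xi_t=D_t/\gamma_t-D_{t-}/\gamma_t$ both terms are integrable by the Cauchy--Schwarz inequality. Therefore
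\[
1=E_0\Big[\sum_{t\le N}\xi_t\Big]=E_0\Big[\sum_{t<N}a_t\frac{D_t}{\gamma_t}+\frac{D_N}{\gamma_N}\Big].
\]
Another application of the Cauchy--Schwarz inequality, together with \eqref{eq:energy}, gives
\begin{equation}\label{eq:dual}
1\le2V_N\,E_0\Big[\sum_{t<N}\frac{a_t^2}{\alpha_t\gamma_t}+\frac1{\gamma_N}\Big].
\end{equation}
By Theorem~\ref{thm:main}(i), $V_N\to0$. If $\Lambda$ were $0$, then \eqref{eq:dual} would force $E_0[1/\gamma_N]\to\infty$ a.s., contrary to Fatou's lemma. So $\Lambda>0$. By Lemma~\ref{lem:hopf}(a), the conditional expectation in \eqref{eq:dual} equals $N\Lambda+o(N)$ a.s., which proves the claim.
\end{proof}

\begin{proof}[Proof of (ii)]
The variable $h=\sum_{t\ge0}K(t,0)$ is integrable. The uniform schedule shows that
\[
NV_N^+\le\frac1{N+1}E_0\Big[\sum_{t=0}^Nh\circ\theta^t\Big].
\]
By Lemma~\ref{lem:hopf}(a), the sequence $(NV_N^+)$ is a.s.\ bounded and uniformly integrable. Assume now that $E[1/\gamma_0]<\infty$. In view of (i), it remains to show that $\limsup_NNV_N\le1/(2\Lambda)$ a.s.

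Let $f^{(k)}$ be the truncation of $a_0/\alpha_0$ to $[-k,k]$, and put $\Lambda_k=E[a_0f^{(k)}/\gamma_0]$. Then $0<\Lambda_k<\infty$ and $\Lambda_k\uparrow\Lambda$. Since $\alpha_0|f^{(k)}|\le|a_0|$, the bounded variable $f=f^{(k)}/\Lambda_k$ satisfies
\[
E[a_0f/\gamma_0]=1,\qquad E[\alpha_0f^2/\gamma_0]\le1/\Lambda_k.
\]
Put $f_{-1}=0$ and, for $t\ge0$,
\[
f_t=f\circ\theta^t,\qquad g_t=\frac{f_t-\beta_tf_{t-1}}{\gamma_t},\qquad c_t=\frac{f_t^2-\beta_t^2f_{t-1}^2}{2\gamma_t}.
\]
These variables are integrable. The sequences $(g_t)_{t\ge1}$ and $(c_t)_{t\ge1}$ are stationary and ergodic, with $E[g_1]=1$ and $E[c_1]\le1/(2\Lambda_k)$.

Fix $s\in(0,1)$. For large $N$ let $n=\lfloor(1-s)N\rfloor$ and
\[
\rho=n\wedge\inf\{t\ge0:|g_0+\cdots+g_t|>2n\}.
\]
Define $\xi'_t=1_{\{t<\rho\}}g_t/n$ and $X=1-\sum_t\xi'_t$. Let $\xi''$ divide $X$ equally among the dates $n,\ldots,N$. Then $|X|\le3$, and $\xi'+\xi''$ is a bounded element of $\cA_N$. By the ergodic theorem, a.s.\ $\rho=n$ for all large $N$, and $X\to0$.

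For $t<\rho$ the sequence $\xi'$ produces the displacement $D_t=f_t/n$, and its trade at date $t$ costs $c_t/n^2$. Hence, by Lemma~\ref{lem:hopf},
\[
nJ(\xi')\le\frac1nE_0\Big[\sum_{t<n}c_t\Big]+E_0\Big[1_{\{\rho<n\}}\frac1n\sum_{t<n}|c_t|\Big]\longrightarrow E[c_1]\quad\text{a.s.}
\]
Since $N-n+1\ge sN$, Lemma~\ref{lem:hopf}(b) also gives
\[
NJ(\xi'')\le\frac1{s^2}E_0\Big[X^2\,\frac1N\sum_{t=0}^Nh\circ\theta^t\Big]\longrightarrow0\quad\text{a.s.}
\]
By \eqref{eq:triangle}, $\limsup_NNV_N\le1/(2(1-s)\Lambda_k)$ a.s. Now let $s\downarrow0$ and $k\to\infty$.
\end{proof}

\begin{proof}[Proof of (iii)]
The mean response fixes the frequencies of the block lengths, but not their order. We group long blocks into long runs.

By \eqref{eq:nusum}, $\sum_tG(t)=\infty$ implies $\sum_jj^2\nu_j=\infty$. Choose $0=N_0<N_1<\cdots$ such that the sets $I_k=\{N_{k-1}+1,\ldots,N_k\}$ satisfy $\sum_{j\in I_k}j^2\nu_j\ge k$. Take the book of Lemma~\ref{lem:kernel} with $m_j=\lfloor N_k/j\rfloor+1$ for $j\in I_k$. Here $\lambda=1$. In both cases of \eqref{eq:cycle} we have
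\begin{equation}\label{eq:crude}
2V_N\ge\frac{z_N}{1+R_Tz_N}\ge z_N-R_Tz_N^2.
\end{equation}

Let $N=N_k$ and suppose that a cycle of type $j$ starts at date $0$. Then $R_T=m_j$. If $j\in I_k$, then $T=jm_j>N$, and \eqref{eq:cycle} gives $2V_N=1/m_j\ge j/(2N)$. For the other types we use \eqref{eq:crude}. Averaging over $j$ yields
\[
z_N\ge z_N-\bar mz_N^2+\sum_{j\in I_k}\pi_j\Big(\frac1{m_j}-z_N\Big),
\quad\text{that is,}\quad
z_N^2\ge\sum_{j\in I_k}\frac{\nu_j}{m_j}\Big(\frac1{m_j}-z_N\Big).
\]
If $z_N\le N_{k-1}/(4N)$, then $z_N\le1/(2m_j)$ for all $j\in I_k$, and so
\[
z_N^2\ge\sum_{j\in I_k}\frac{\nu_j}{2m_j^2}\ge\frac k{8N^2}.
\]
Therefore $N_kz_{N_k}\ge\min\{N_{k-1}/4,\sqrt{k/8}\}\to\infty$. By \eqref{eq:crude}, $2V_N\ge z_N/(1+R_T)$ for every initial state, and the claim follows.
\end{proof}

\section{Power-law mean response}\label{sec:power}

\begin{theo}\label{thm:power}
Let $\delta\in(0,1)$.

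\smallskip
(i) In every stationary order book with $G(t)=O(t^{-\delta})$, the sequence $N^{(1+\delta)/2}V_N^+$ is bounded in probability and is a.s.\ $o((\log N)^2)$.

\smallskip
(ii) Let $\mu=1/(1-2^{-\delta})$. There is a stationary order book with $\gamma\equiv1$, $\{0,1\}$-valued $\beta$ and $G(t)=(1+t)^{-\delta}$ in which a.s.
\[
V_N=V_N^+\sim\tfrac12\sqrt{\mu\delta}\;N^{-(1+\delta)/2}\qquad\text{and}\qquad V_N^{\rm st}\asymp N^{-\delta}.
\]
In this book there are optimal strategies whose remaining order $X_t^N$ after date $t$ satisfies, for every $s>0$,
\begin{equation}\label{eq:profile}
X^N_{\lfloor sN^{(1+\delta)/2}\rfloor}\longrightarrow\exp\big(-s\sqrt{\delta/\mu}\big)\quad\text{a.s.}
\end{equation}
\end{theo}

\paragraph{Discussion}
In the book of part (ii), an investor who knew the whole future would pay $1/(2+2R_N)\sim\mu/(2N)$. The static, adaptive and clairvoyant exponents are therefore $\delta$, $(1+\delta)/2$ and $1$. By \eqref{eq:profile}, the adaptive investor executes almost the whole order within a vanishing fraction of the horizon. She hurries because each new block may last beyond the deadline, and this threat acts like a penalty on inventory.

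\begin{proof}[Proof of Theorem~\ref{thm:power}]
(i) We have $\bar G_N=O(N^{-\delta})$. By \eqref{eq:geomean} and monotonicity, $E[2^{-\sigma}V_N^+]=O(N^{-(1+\delta)/2})$. Since $\sigma<\infty$, boundedness in probability follows. It also follows that $\sum_{i\ge1}i^{-2}2^{i(1+\delta)/2}V^+_{2^i}<\infty$ a.s. Monotonicity then gives the almost sure bound.

\smallskip
(ii) Take the book of Lemma~\ref{lem:kernel} with $m_j\equiv1$. By \eqref{eq:nu} and \eqref{eq:nusum}, all $\nu_j$ are positive, $\nu_j\asymp j^{-2-\delta}$, and $\bar F(n)\sim\mu\delta n^{-1-\delta}$.

\emph{Minimal costs.}
Lemma~\ref{lem:bounds} gives $w_N=O(N^{-(1+\delta)/2})$, and in particular $z_N\sim w_N$. By \eqref{eq:low}, $\liminf_Nw_N^2/\bar F(N)\ge1$. Apply \eqref{eq:up} with $L=\lfloor cN\rfloor$, where $c\in(0,\frac12)$. Since $\delta<1$, we have $w_L/L=o(\bar F(N))$. Hence $\limsup_Nw_N^2/\bar F(N)\le(1-2c)^{-1-\delta}$. Letting $c\downarrow0$ we obtain
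\[
z_N\sim w_N\sim\sqrt{\mu\delta}\,N^{-(1+\delta)/2}.
\]
The claim on $V_N$ and $V_N^+$ follows from \eqref{eq:renewal} and Lemma~\ref{lem:cycle}.

\emph{Optimal strategies.}
For the strategy in the proof of Lemma~\ref{lem:cycle} and $t<N$, the remaining order $X_t^N$ is the product of $(1+z_{N-r})^{-1}$ over the resets $r\in\{1,\ldots,t+1\}$. Take $t=\lfloor sN^{(1+\delta)/2}\rfloor=o(N)$. Then $z_{N-r}\sim z_N$ uniformly in these $r$, and $R_{t+1}\sim t/\mu$ a.s. So $-\log X_t^N\sim tz_N/\mu\to s\sqrt{\delta/\mu}$.

\emph{Static strategies.}
Let $\xi$ be static. Put $x_t=1-\sum_{s<t}\xi_s$, so that $x_t=0$ for $t>N$. Each block costs half the square of the volume traded in it. Let $u_i$ be the probability that $T+i$ is a reset. Then
\begin{equation}\label{eq:static}
2J(\xi)=(1-x_T)^2+\sum_{T\le s<t}u_{s-T}\,\nu_{t-s}\,(x_s-x_t)^2.
\end{equation}
For the uniform schedule this is at most $T^2/N^2+E[(\tau\wedge(N+1))^2]/(N+1)=O(N^{-\delta})$.

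For the lower bound, note that $\inf_iu_i>0$, because $\nu_1>0$ and $u_i\to1/\mu$ by the renewal theorem. For $r\ge0$ let $\bar x_r$ be the average of $x_t$ over the set $Q_r=\{t:2^r\le t-T+1<2^{r+1}\}$. Then $\bar x_0=x_T$, and $\bar x_r=0$ if $2^r>N$. Each pair $(s,t)\in Q_r\times Q_{r+1}$ has weight at least a positive constant times $2^{-r(2+\delta)}$ in \eqref{eq:static}. By Jensen's inequality,
\[
(\bar x_r-\bar x_{r+1})^2\le2^{-2r-1}\sum_{s\in Q_r,\,t\in Q_{r+1}}(x_s-x_t)^2\le C\,2^{r\delta}J(\xi).
\]
Consequently,
\[
1\le|1-x_T|+\sum_{r:\,2^r\le N}|\bar x_r-\bar x_{r+1}|\le C'N^{\delta/2}\sqrt{J(\xi)},
\]
where $C$ and $C'$ depend only on $\delta$. This proves $V_N^{\rm st}\asymp N^{-\delta}$.
\end{proof}

\begin{remark}\label{rem:average}
In the book of part (ii) we have $V_N=\frac12$ on the event $\{T>N\}$, which has probability $G(N)$. So $E[V_N]\ge G(N)/2$. The gain from adaptivity holds for almost every initial state, but it does not improve the order of the average over initial states. In particular, the weight $2^{-\sigma}$ in Theorem~\ref{thm:rule} cannot be dropped.
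\end{remark}

Table~\ref{tab} summarizes the results obtained so far.

\begin{table}[!htb]
\caption{Decay of the minimal costs in stationary order books.}\label{tab}
\centering\small
\begin{tabular}{|p{0.19\textwidth}|p{0.25\textwidth}|p{0.3\textwidth}|p{0.11\textwidth}|}
\hline
Mean response & Bound valid in all books & Sharpness & Theorem\\
\hline
arbitrary & $\sum_NV_N^2<\infty$ a.s. & every square summable regular rate occurs & \ref{thm:main}\\
\hline
$O(t^{-\delta})$, $0<\delta<1$ & $V_N=O(N^{-(1+\delta)/2})$ in probability & attained with $G(t)=(1+t)^{-\delta}$ & \ref{thm:power}\\
\hline
summable & $V_N=O(1/N)$ a.s. & can fail for every non-summable convex kernel & \ref{thm:classical}\\
\hline
\end{tabular}
\end{table}

\section{General decay kernels and nonlinear impact}\label{sec:general}

In this section we drop (S) and the product form of $K$, and we allow purchases only. Let $p>1$ and $q=p/(p-1)$. For $s\le t$ let $K(t,s)\ge0$ be $\cF_t$-measurable, with $K(t+1,s+1)=K(t,s)\circ\theta$ and $\gamma_t:=K(t,t)>0$. We call such a family a \emph{stationary kernel}. Define $G$, $\bar G$, $S$ and $D$ by \eqref{eq:GS} and \eqref{eq:DJ}.

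The price displacement is now $D^{p-1}$, which corresponds to a book of power shape (cf.\ \cite{AFS}). A purchase $\xi_t\ge0$ costs
\[
\int_0^{\xi_t}(D_{t-}+\gamma_tx)^{p-1}\,dx\le\xi_tD_t^{p-1}.
\]
Let $V^+_{N,p}$ be the essential infimum of the expected total cost, given $\cF_0$, over nonnegative adapted $\xi$ with $\sum_{t=0}^N\xi_t=1$. This problem need not be convex.

\begin{theo}\label{thm:general}
Let $K$ be a stationary kernel that is nonincreasing in its first argument, and assume $E[\gamma_0^{p-1}]<\infty$ and $P(S_0<\infty)>0$.

\smallskip
(i) We have $\sum_N(V^+_{N,p})^q<\infty$ a.s. In particular, $V^+_{N,p}=o(N^{-1/q})$ a.s.

\smallskip
(ii) If $p=2$, then \eqref{eq:geomean} holds for $V^+_{2N,2}$.

\smallskip
(iii) For every positive nonincreasing sequence with $\sum_N\eps_N^q<\infty$ there are a kernel with the above properties and a constant $c>0$ such that $V^+_{N,p}\ge c\eps_N$ a.s.\ for all $N\ge1$.
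\end{theo}

For square-root impact ($p=3/2$) the universal rate is thus $o(N^{-1/3})$. For $p=2$ the theorem covers the model of Section~\ref{sec:model} with integrable $\gamma$ and $[0,1]$-valued $\beta$ such that $P(\beta_0<1)>0$, whatever the sign of $\alpha_0$. The assumption on $S_0$ cannot be omitted: the deterministic kernel $K(t,s)=(1+t-s)^{-1/2}$ gives $V^+_{N,2}\ge\frac12(1+N)^{-1/2}$.

\begin{proof}
(i) Take the set $B$ and the strategies of Proposition~\ref{prop:core} with $\Gamma=1+\gamma_0^{p-1}$. A purchase at a $B$-date $t<N$ costs at most $\xi_t^p+D_t^p$. The last purchase costs at most
\[
2^{p-1}\big(\xi_ND_{N-}^{p-1}+\gamma_N^{p-1}\xi_N^p\big)\le2^{p-1}\big(D_{N-}^p+(\Gamma\circ\theta^N)\xi_N^p\big).
\]
Since $K$ is nonincreasing, $D_{N-}\le D_t$ for the last $B$-date $t\in\{0,\ldots,N-1\}$. If there is no such date, $D_{N-}=0$. By \eqref{eq:core}, $V^+_{N,p}$ is bounded by a constant times $v_N$. The rate follows because $V^+_{N,p}$ is nonincreasing in $N$.

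\smallskip
(ii) Consider $\xi^{(n)}=\xi'+\xi''$ as in the proof of Theorem~\ref{thm:rule}. The displacement caused by $\xi'$ is at most $M\eps$ after each of its trades, and hence at all dates. It therefore contributes at most $M\eps$ to $\sum_t\xi^{(n)}_tD_t$. The displacement caused by $\xi''$ contributes $(1-\eps)^{2A_n}h\circ\theta^n$. So \eqref{eq:rule_n} remains true. As $V^+_{2N,2}$ is at most the average of the costs of the $\xi^{(n)}$, the rest of that proof applies.

\smallskip
(iii) Take the book of Section~\ref{sec:cycles} with $b=0$, $m_j\equiv1$ and $\bar F(n)=\eps_n^q/\eps_1^q$ for $n\ge1$. Buying the volume $x$ within one block costs $x^p/p$. Backward induction over the blocks gives $pV^+_{N,p}=w_{N-T}$, where now
\[
z_n=E[w_{n-\tau}]\ \text{ and }\ w_n=\varphi(z_n)\ \text{ for }n\ge0,\qquad w_n=1\ \text{ for }n<0,
\]
with $\varphi$ from \eqref{eq:phi}. By induction $(w_n)$ is nonincreasing, and $2^{1-p}z_n\le w_n\le2^{1-p}$ for $n\ge0$. Using \eqref{eq:phibounds} and arguing as for \eqref{eq:low}, we get
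\[
(p-1)z_N^q\ge z_N-w_N\ge(1-2^{1-p})\bar F(N).
\]
Since $pV^+_{N,p}\ge w_N\ge2^{1-p}z_N$, the claim follows.
\end{proof}

\appendix
\section{Proof of Theorem~\ref{thm:main}(i)}\label{app:proof}

We use the stationary kernels of Section~\ref{sec:general}. For $B\in\cF_0$ we call $t\in\Z$ a \emph{$B$-date} if $\theta^t\omega\in B$.

\begin{propo}\label{prop:core}
Let $p>1$ and $q=p/(p-1)$. Let $K$ be a stationary kernel with $P(S_0<\infty)>0$, and let $\Gamma\ge0$ be integrable and $\cF_0$-measurable. Then there are a set $B\in\cF_0$, a constant $M$ and random variables $v_N\ge0$ with
\[
\sum_Nv_N^q<\infty\quad\text{a.s.}
\]
such that the following holds. For every $N$ there is a nonnegative adapted $\xi$ with $\sum_{t=0}^N\xi_t=1$, which before $N$ trades only at $B$-dates and satisfies
\begin{equation}\label{eq:core}
E_0\Big[\sum_{t<N}\xi_t^p+(\Gamma\circ\theta^N)\xi_N^p\Big]=v_N,\qquad
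E_0\Big[\sum_{t<N}(1_B\circ\theta^t)D_t^p\Big]\le M^pv_N.
\end{equation}
\end{propo}

\begin{proof}
\emph{Step 1: dates on which trades interact weakly.}
Choose $M_1$ with $P(S_0\le M_1)>0$, and put
\[
\chi=E_0\Big[\sum_{t\ge0}K(t,0)1_{\{S_t\le M_1\}}\Big].
\]
By stationarity, $E[\chi]=\sum_{t\ge0}E[K(0,-t)1_{\{S_0\le M_1\}}]\le M_1$. Hence there is $M\ge M_1$ such that $B=\{S_0\le M_1,\ \chi\le M\}$ has positive probability.

Let $\xi$ be nonnegative and adapted, and suppose that before $N$ it trades only at $B$-dates. At a $B$-date $t$, H\"older's inequality gives $D_t^p\le M^{p-1}\sum_{s=0}^tK(t,s)\xi_s^p$. We sum over the $B$-dates $t<N$ and condition the terms containing $\xi_s$ on $\cF_s$. This gives
\begin{equation}\label{eq:schur}
E_0\Big[\sum_{t<N}(1_B\circ\theta^t)D_t^p\Big]\le M^{p-1}E_0\Big[\sum_{s<N}(\chi\circ\theta^s)\xi_s^p\Big]\le M^pE_0\Big[\sum_{s<N}\xi_s^p\Big].
\end{equation}

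\emph{Step 2: the strategies.}
For $y\ge0$ let
\begin{equation}\label{eq:phi}
\varphi(y)=\min_{0\le u\le1}\{u^p+y(1-u)^p\}=\frac y{(1+y^{q-1})^{p-1}}.
\end{equation}
The minimizer is $u(y)=y^{q-1}/(1+y^{q-1})=\varphi(y)^{q-1}$, and $y=\varphi(y)(1-u(y))^{1-p}$. Apply the inequality $(1+x)^{1-p}\ge1-(p-1)x$, valid for $x>-1$, with $x=-u(y)$ and with $x=y^{q-1}$. We obtain
\begin{equation}\label{eq:phibounds}
(p-1)\varphi(y)^q\le y-\varphi(y)\le(p-1)y^q.
\end{equation}
Define integrable, $\cF_0$-measurable random variables by $v_0=\Gamma$ and
\begin{equation}\label{eq:v}
y_N=E_0[v_{N-1}\circ\theta],\qquad v_N=\varphi(y_N)1_B+y_N1_{\Omega\setminus B},\qquad N\ge1.
\end{equation}

For the horizon $N$, buy at each $B$-date $t<N$ the fraction $u(y_{N-t}\circ\theta^t)$ of the remaining order, and buy the rest at $N$. Let $x_t$ be the order remaining before the trade at $t$. Then \eqref{eq:v} gives
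\[
x_t^p\,(v_{N-t}\circ\theta^t)=\xi_t^p+E_t\big[x_{t+1}^p\,(v_{N-t-1}\circ\theta^{t+1})\big],\qquad t<N.
\]
Iterating this identity yields the first part of \eqref{eq:core}. The second part follows from \eqref{eq:schur}.

\emph{Step 3: summability on $B$.}
By stationarity, $E[y_N]=E[v_{N-1}]$. Hence \eqref{eq:phibounds} and \eqref{eq:v} imply
\[
E[v_{N-1}]-E[v_N]=E\big[1_B(y_N-\varphi(y_N))\big]\ge(p-1)E[1_Bv_N^q].
\]
Summing over $N$, we see that $\Psi=1_B\big(\sum_{N\ge1}v_N^q\big)^{1/q}$ satisfies $(p-1)E[\Psi^q]\le E[\Gamma]$. In particular, $\Psi$ is integrable.

\emph{Step 4: summability everywhere.}
Let $\rho$ be the first $B$-date in $\N_0$. It is a.s.\ finite by ergodicity. Iterating \eqref{eq:v} up to $\rho\wedge N$ gives
\[
v_N=E_0\big[1_{\{\rho<N\}}\,v_{N-\rho}\circ\theta^\rho+1_{\{\rho\ge N\}}\,\Gamma\circ\theta^N\big].
\]
As a sequence in $N$, the first term inside the expectation has $\ell^q$-norm $\Psi\circ\theta^\rho$. The $\ell^q$-norm of the second is at most its $\ell^1$-norm. By the conditional Minkowski inequality,
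\[
\Big(\sum_{N\ge0}v_N^q\Big)^{1/q}\le E_0\Big[\sum_{n=0}^\rho(\Psi+\Gamma)\circ\theta^n\Big].
\]
In the notation of Lemma~\ref{lem:kac} we have $\{n\le\rho\}=\{A_n=0\}$. By that lemma, the right-hand side multiplied by $2^{-\sigma}$ has expectation at most $E[\Psi+\Gamma]<\infty$. It is therefore a.s.\ finite.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
By Remark~\ref{rem:S}, Proposition~\ref{prop:core} applies with $p=q=2$ and $\Gamma=\gamma_0$. Write its strategy as $\xi'+\xi''$, where $\xi''$ is the trade at date $N$. By \eqref{eq:core} and the Cauchy--Schwarz inequality,
\[
J(\xi')\le E_0\Big[\sum_{t<N}\xi_tD_t\Big]\le Mv_N,\qquad J(\xi'')=\frac12E_0[\gamma_N\xi_N^2]\le\frac12v_N.
\]
By \eqref{eq:triangle}, $V_N^+\le(2M+1)v_N$, so $(V_N^+)$ is a.s.\ square summable. Since it is nonincreasing, $N(V_N^+)^2\to0$ a.s.
\end{proof}

\section{Two ergodic lemmas}\label{app:ergodic}

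\begin{lemma}\label{lem:kac}
Let $B\in\cF_0$ with $P(B)>0$. Let $\sigma$ be the least $j\ge1$ such that $-j$ is a $B$-date, and let $A_n$ be the number of $B$-dates in $\{0,\ldots,n-1\}$. Then $\sigma$ is $\cF_0$-measurable and a.s.\ finite. For every random variable $h\ge0$ and every $i\in\N_0$,
\[
\sum_{n\ge0}E\big[2^{-\sigma}1_{\{A_n=i\}}\,h\circ\theta^n\big]\le E[h].
\]
\end{lemma}

\begin{proof}
Measurability is clear, and finiteness follows from ergodicity. Fix $j\ge1$ and let $C_n=\theta^n\{\sigma=j,\,A_n=i\}$. On $C_n$, the date $-n-j$ is the $(i+1)$-th $B$-date counted backwards from $-1$. So the events $C_n$, $n\ge0$, are disjoint, and
\[
\sum_{n\ge0}E\big[1_{\{\sigma=j,\,A_n=i\}}\,h\circ\theta^n\big]=\sum_{n\ge0}E[1_{C_n}h]\le E[h].
\]
Multiply by $2^{-j}$ and sum over $j$.
\end{proof}

\begin{lemma}\label{lem:hopf}
Let $h$ be integrable.

\smallskip
(a) We have $\frac1NE_0\big[\sum_{t=0}^{N-1}h\circ\theta^t\big]\to E[h]$ a.s.\ and in $L^1$. In particular, $E_0[h\circ\theta^N]=o(N)$ a.s.

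\smallskip
(b) If the random variables $U_N\ge0$ are uniformly bounded and tend to $0$ a.s., then $E_0\big[U_N\frac1N\sum_{t=0}^N|h|\circ\theta^t\big]\to0$ a.s.
\end{lemma}

\begin{proof}
(a) Convergence in $L^1$ follows from the $L^1$ ergodic theorem. The operator $Qf=E_0[f\circ\theta]$ is a positive contraction of both $L^1(\cF_0)$ and $L^\infty(\cF_0)$, and $E_0[h\circ\theta^t]=Q^tE_0[h]$. By the ergodic theorem of Hopf, Dunford and Schwartz \cite[Section~1.7]{Kr85}, the averages $\frac1N\sum_{t<N}Q^tf$ converge a.s.\ for every such operator and every integrable $f$.

(b) Let $U_N\le C$, and write $|h|=(|h|\wedge k)+(|h|-k)^+$. The contribution of the first part tends to $0$ by conditional dominated convergence. By (a), the upper limit of the contribution of the second part is at most $CE[(|h|-k)^+]$. Now let $k\to\infty$.
\end{proof}

\end{document}
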